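# Tight $C^\infty$ Approximation of the Maximum Function and the Cost of Higher Regularity

Claude

*Autonomous unpublished manuscript*

Yin and Zhang described the geometry of the upper compensated convex transform of the maximum function on $\mathbb R^m$, a tight convex $C^{1,1}$ approximation whose error is bounded independently of $m$. We extend their structure theorem to convex $C^\infty$ approximations. These have the same contact set, no larger error, a Hessian bound arbitrarily close to theirs, and Euclidean derivative bounds of all orders independent of $m$.

We then bound the error of arbitrary smooth approximations $F$ with $|\nabla F|\le1$. Under the constraints $\|D^{k+1}F\|\le a_k^{-k}$, with $a_k$ positive and non-increasing, the error can stay bounded in $m$ if and only if $\sum a_k<\infty$. If $\sqrt k\,a_k$ is non-increasing, the least error has order $\sum_{k\le\lceil\log m\rceil}a_k$. Under the single constraint $\|D^{k+1}F\|\le1$, with $k\le m^\gamma$ and $\gamma<1/2$ fixed, it has order $\sqrt{k\min\{k,\log m\}}$. Finally, for approximations holomorphic in a Euclidean tube of radius $r$, with gradient bounded there by a fixed $K>1$, the least error from above is $\frac{2r}{\pi}\log\log m+O_K(r)$.

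Keywords: Maximum function, compensated convex transforms, tight smooth approximation, Denjoy–Carleman classes, analytic approximation.

2020 Mathematics Subject Classification: 41A29, 41A63, 26E10, 90C25, 90C47.

## 1. Introduction

In this paper we ask how regular an approximation of
$$f_m(x)=\max\{x_1,\dots,x_m\},\qquad x\in\mathbb R^m,\quad m\ge2,$$
can be, and how its error must then depend on $m$. In minimax problems $m$ is the number of competing functions, which grows without bound when a semi-infinite problem is discretised. Derivatives beyond the second enter the analysis of Newton-type methods and of their complexity [8].

Our starting point is Zhang's upper compensated convex transform [16]. For $f_m$ and $\lambda>0$ it is
$$C^u_\lambda(f_m)(x)=\lambda|x|^2-\lambda\operatorname{dist}^2\Big(x,\frac{\Delta_m}{2\lambda}\Big)+\frac1{4\lambda},\tag{1}$$
where $\Delta_k=\operatorname{co}\{e_1,\dots,e_k\}$. The main theorem of Yin and Zhang [15, Theorem 2.2] can be put as follows. If $x_1\ge\dots\ge x_m$, then $\nabla C^u_\lambda(f_m)(x)$ lies in the relative interior of $\Delta_k$, where $k$ is the largest index with
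$$\sum_{i<k}(x_i-x_k)<\frac1{2\lambda}.\tag{2}$$
They deduce that the approximation is tight, being equal to $f_m$ exactly where $x_1-x_2\ge1/(2\lambda)$, and that
$$0\le C^u_\lambda(f_m)-f_m\le\frac{m-1}{4m\lambda}.\tag{3}$$
The gradient is $2\lambda$-Lipschitz but piecewise affine, so the Hessian has jumps.

At this level of regularity the error cannot be reduced. The results of Samakhoana and Grimmer [13] identify (1) as the unique best convex majorant of $f_m$ with a $2\lambda$-Lipschitz gradient. If derivatives are measured in the maximum norm instead, logarithmic factors appear [3], and an error of order $\log m$ is unavoidable already for convex functions with a Lipschitz gradient [14]. As in [15], we use the Euclidean norm.

Several smoother approximations are known. The log-sum-exp function
$$H_\mu(x)=\mu^{-1}\log\sum_je^{\mu x_j}$$
is analytic and has error $\mu^{-1}\log m$. Gaussian convolution has error of order $\sqrt{\log m}$. Convolution with a compactly supported product kernel gives the tight regularised maximum of complex analysis [5, Lemma I.5.18]. Loginov et al. [11, Lemma D.3] showed that iterated product kernels give dimension-free Euclidean derivative bounds up to any fixed order, and our upper bounds use this device. What we add is the retention of the geometry and constants of [15], lower bounds valid for every method of smoothing, and the sharp analytic rate. We know of no earlier lower bounds of the kind proved below.

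The paper is organised as follows. In Section 2 we construct, for $0<\theta<1$, a convex $C^\infty$ function $U$ with
$$C^u_{\lambda/(1-\theta)}(f_m)\le U\le C^u_\lambda(f_m),\qquad \|D^2U\|\le\frac{2\lambda}{1-\theta},$$
all of whose derivatives are bounded independently of $m$. Theorem 2.2 shows that $U$ has the same contact set as (1). It also locates $\nabla U$ on a face of the simplex by a criterion that becomes (2) at $\theta=0$. In Section 3 we apply this to maxima of smooth functions.

In Section 4 we study the least error $E_m(a)$ of a smooth majorant $F$ of $f_m$ with $|\nabla F|\le1$ and $\|D^{k+1}F\|\le a_k^{-k}$, where $a=(a_k)$ is non-increasing. Neither convexity nor tightness is assumed. With $n=\lceil\log m\rceil$, Theorem 4.1 gives
$$E_m(a)\asymp\sum_{k\le n}a_k+\sup_{k>n}\sqrt{nk}\,a_k\tag{4}$$
in each of two cases: when $\sqrt k\,a_k$ is non-increasing, and when no constraint is imposed for $k>m^\gamma$, with $\gamma<1/2$ fixed. We do not claim (4) for all sequences. For every positive non-increasing sequence, however, we prove $\sup_mE_m(a)\asymp\sum_ka_k$. Thus a dimension-free error is possible exactly under the Denjoy–Carleman condition of non-quasianalyticity, and $U$ then attains it up to an absolute factor.

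In Section 5 we consider majorants holomorphic in a tube of radius $r$, with gradient bounded there by a fixed $K>1$. The least error is $\frac{2r}{\pi}\log\log m+O_K(r)$, whereas log-sum-exp needs at least $\frac r\pi\log m$. Two technical lemmas are proved in the Appendix.

We write $|\cdot|$ for the Euclidean or Hermitian norm, $t_+=\max\{t,0\}$, and $\partial_h$ for the derivative along $h$. The quantity $\|D^kF\|$ is the supremum of $|\partial_{h_1}\cdots\partial_{h_k}F(x)|$ over all $x$ and all unit vectors $h_j$. By Banach's theorem [1] it suffices to take $h_1=\dots=h_k$. A function is *symmetric* if it is invariant under permutations of the coordinates.

## 2. A $C^\infty$ version of the upper transform

For $w>0$ put $Q_w=C^u_{1/(2w)}(f_m)$. Expanding the square in (1) gives
$$Q_w(x)=\max_{p\in\Delta_m}\Big\{p\cdot x+\frac w2(1-|p|^2)\Big\}.\tag{5}$$
The maximiser is $p=\nabla Q_w(x)$, and it is $(1/w)$-Lipschitz in $x$. By [15, (11) and Theorem 2.2], if $t$ is the solution of $\sum_i(x_i-t)_+=w$, then
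$$p_i=\frac{(x_i-t)_+}{w},\qquad Q_w(x)=t+\frac w2(1+|p|^2).\tag{6}$$
In particular,
$$\partial_jQ_w(x)>0\iff\sum_i(x_i-x_j)_+<w.\tag{7}$$

Let $\eta$ be a random vector in $\mathbb R^m$ whose coordinates are independent with density $\kappa(s)=\cos^2(\pi s/2)$ on $[-1,1]$. Let $Z$ be a standard Gaussian vector. The following is a variant of [11, Lemma D.3].

**Lemma 2.1.** *Let $\phi:\mathbb R^m\to\mathbb R$ be $1$-Lipschitz and $k\ge1$. Let $X_1,\dots,X_k,Y$ be independent random vectors, where $Y$ is integrable and each $X_j$ has the law of $\pi b_j\eta$ or of $b_jZ$, with $b_j>0$. Then $\Phi(x)=\mathbb E\phi(x+X_1+\dots+X_k+Y)$ is of class $C^{k+1}$, and*
$$\|D^{k+1}\Phi\|\le(b_1\cdots b_k)^{-1}.$$

**Proof.** The density $\rho_j$ of $X_j$ is even and $C^1$. The variables $(\kappa'/\kappa)(\eta_i)$ are independent, with mean $0$ and variance $\pi^2$. In the first case, therefore,
$$\|\partial_h\rho_j\|_{L^1}=\frac1{\pi b_j}\mathbb E\Big|\sum_ih_i\frac{\kappa'}{\kappa}(\eta_i)\Big|\le\frac{|h|}{b_j}.$$
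In the Gaussian case this norm is $\mathbb E|h\cdot Z|/b_j\le|h|/b_j$. The function $\psi=\mathbb E\phi(\cdot+Y)$ is $1$-Lipschitz, and in the sense of distributions
$$\partial_{h_0}\cdots\partial_{h_k}\Phi=\partial_{h_0}\psi*\partial_{h_1}\rho_1*\dots*\partial_{h_k}\rho_k.$$
The right side is continuous, and Young's inequality gives the bound. □

Fix $\lambda>0$, $0<\theta<1$, and positive numbers $c_k$ with $\sum_{k\ge1}c_k=1$. With independent copies $\eta^{(k)}$ of $\eta$, define
$$w=\frac{1-\theta}{2\lambda},\quad v=\frac{\theta}{2\lambda},\quad \xi=\frac v2\sum_{k\ge1}c_k\eta^{(k)},\quad U(x)=\mathbb E\,Q_w(x+\xi).\tag{8}$$
Infinite convolutions of this kind are the classical source of non-quasianalytic cut-off functions [9, Section 1.3]. The coordinates of $\xi$ are independent and centred, and the support of its law is the cube $[-v/2,v/2]^m$. Put
$$M_0=1,\qquad M_k=\frac{(4\pi\lambda/\theta)^k}{c_1\cdots c_k}.$$

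**Theorem 2.2.** *The function $U$ is convex, non-decreasing, symmetric and $C^\infty$. It has the following properties, where $x_1\ge\dots\ge x_m$.*

(i) *The gradient $\nabla U(x)$ lies in the relative interior of $\Delta_k$, where $k$ is the largest index with*
$$\sum_{i<k}\Big(x_i-x_k-\frac\theta{2\lambda}\Big)_+<\frac{1-\theta}{2\lambda}.\tag{9}$$

(ii) *On $\mathbb R^m$ we have*
$$f_m\le C^u_{\lambda/(1-\theta)}(f_m)\le U\le C^u_\lambda(f_m)\le f_m+\frac{m-1}{4m\lambda}.$$

(iii) *$U(x)=f_m(x)$ if and only if $x_1-x_2\ge1/(2\lambda)$.*

(iv) *For every $k\ge0$ and every $m$,*
$$\|D^{k+1}U\|\le M_k,\qquad\|D^{k+2}U\|\le\frac{2\lambda}{1-\theta}M_k.$$

**Proof.** Averaging preserves convexity, monotonicity, symmetry and Lipschitz constants. Apply Lemma 2.1 with $b_j=vc_j/(2\pi)$, first to $Q_w$ and then to $w\,\partial_hQ_w$ with $|h|=1$. This proves smoothness and (iv).

(i) We have $\nabla U(x)=\mathbb E\nabla Q_w(x+\xi)\in\Delta_m$. By (7), $\partial_jU(x)>0$ exactly when
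$$\sum_{i\ne j}(x_i-x_j+\xi_i-\xi_j)_+<w$$
with positive probability. The left side is continuous in $\xi$. Its minimum over the cube is attained at $\xi_j=v/2$ and $\xi_i=-v/2$ for $i\neq j$. Hence
$$\partial_jU(x)>0\iff\sum_i(x_i-x_j-v)_+<w.\tag{10}$$
For ordered $x$ this sum vanishes at $j=1$ and is non-decreasing in $j$, which gives (i).

(ii) Jensen's inequality gives $U\ge Q_w$. In view of (3), it remains to prove $U\le Q_{w+v}$.

Let $t$ and $p$ be given by (6) for $Q_{w+v}$ at $x$. Then $x_i\le t+wp_i+vp_i$ for all $i$. By (5), $Q_w$ is non-decreasing and satisfies $Q_w(y+z)\le Q_w(y)+f_m(z)$, and $Q_w(wp)=\frac w2(1+|p|^2)$. Thus
$$U(x)\le t+\frac w2(1+|p|^2)+\mathbb Ef_m(vp+\xi).\tag{11}$$

Convolutions of even unimodal densities are even and unimodal (Wintner's theorem, see [7]). So the law of each partial sum defining $\xi_i$ is a mixture of uniform laws on intervals $[-b,b]$ with $b\le v/2$. The mean of a convex function over $[-b,b]$ is non-decreasing in $b$. Passing to the limit, we obtain
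$$\mathbb E\Big(vp_i+\xi_i-\frac v2\Big)_+\le\frac1v\int_{-v/2}^{v/2}\Big(vp_i+s-\frac v2\Big)_+ds=\frac v2p_i^2.$$
Now use $f_m(z)\le\frac v2+\sum_i(z_i-\frac v2)_+$, as in Lai and Robbins [10]. It gives $\mathbb Ef_m(vp+\xi)\le\frac v2(1+|p|^2)$. By (11) and (6),
$$U(x)\le t+\frac{w+v}2(1+|p|^2)=Q_{w+v}(x).$$

(iii) If $x_1-x_2\ge w+v$, then (6) gives $Q_{w+v}(x)=x_1$, so $U(x)=x_1$ by (ii). Conversely, if $U(x)=x_1$, then $x$ minimises $y\mapsto U(y)-y_1$. Hence $\partial_2U(x)=0$, and (10) gives $x_1-x_2\ge w+v$. □

For example, $c_k$ proportional to $k^{-s}$, with $s>1$, gives Gevrey bounds $M_k=C^k(k!)^s$ with $C$ independent of $m$.

**Remark 2.3.** It matters that we average $Q_w$ rather than $f_m$. Suppose $f_2$ is convolved with $\rho\otimes\rho$, where $\rho$ is a smooth density on an interval of length $1/(2\lambda)$. The Hessian at the origin then has norm $2\int\rho^2\ge4\lambda$, at least twice the constant of [15].

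For each fixed order, the dependence on $\lambda$ and $\theta$ in the second bound of (iv) is the best possible when $\theta\le1/2$.

**Proposition 2.4.** *Let $k\ge1$ and $0<\theta\le1/2$. Suppose $F\in C^{k+2}(\mathbb R^m)$ equals $f_m$ wherever the two largest coordinates differ by at least $1/(2\lambda)$, and $\|D^2F\|\le2\lambda/(1-\theta)$. Then*
$$\|D^{k+2}F\|\ge(k+1)!\,\lambda\Big(\frac{\lambda}{\sqrt2\,\theta}\Big)^k.$$

**Proof.** Put $\beta=2\lambda/(1-\theta)$, $L=1/(\sqrt2\lambda)$, $M=\|D^{k+2}F\|$, and
$$g(s)=F\big(s/\sqrt2,-s/\sqrt2,-1/\lambda,\dots,-1/\lambda\big).$$
For $|s|\ge L/2$ we have $g(s)=|s|/\sqrt2$. The non-negative function $\beta-g''$ therefore has integral $\beta L-\sqrt2=\theta\beta L$ over $[-L/2,L/2]$. Taylor's formula gives $g''(-L/2+s)\le Ms^k/k!$ for $s\geq0$. Integrating over $0\le s\le T:=2\theta L\le L$ yields
$$\beta T-\frac{MT^{k+1}}{(k+1)!}\le\frac{\beta T}2.$$
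Since $\beta/2\ge\lambda$, the result follows. □

## 3. Maxima of finitely many smooth functions

Let $G=(g_1,\dots,g_m)$ with $g_j\in C^\infty(\mathbb R^d)$, and let $g^{(m)}=f_m\circ G$. The Hessian formula of [15, Theorem 3.1] involves only the active functions, but it requires a non-degeneracy condition. For $U\circ G$ this localisation holds at every point and to every order. With $v,w$ as in (8), define
$$I(x)=\Big\{j:\ \sum_i\big(g_i(x)-g_j(x)-v\big)_+<w\Big\}.$$
Every $j\in I(x)$ satisfies $g_j(x)>g^{(m)}(x)-1/(2\lambda)$.

**Theorem 3.1.** *The function $U\circ G$ is $C^\infty$, and it is convex if all the $g_j$ are convex. Moreover:*

(i) *$0\le U\circ G-g^{(m)}\le(m-1)/(4m\lambda)$, with equality on the left exactly where the two largest of the values $g_j(x)$ differ by at least $1/(2\lambda)$.*

(ii) *For all $x,h\in\mathbb R^d$ and $k\ge1$,*
$$|\partial_h^k(U\circ G)(x)|\le\sum_{\mathcal P}M_{|\mathcal P|-1}\prod_{B\in\mathcal P}\Big(\sum_{j\in I(x)}|\partial_h^{|B|}g_j(x)|^2\Big)^{1/2},$$
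*where $\mathcal P$ runs over the partitions of $\{1,\dots,k\}$.*

**Proof.** Everything except (ii) is immediate from Theorem 2.2. Let $y=G(x)$ and $j\notin I(x)$. For $s>0$ the sum in (10), evaluated at $y-se_j$, is strictly larger than $w$. So $\partial_jU$ vanishes near that point. Letting $s\to0$, we see that all partial derivatives of $U$ containing the index $j$ vanish at $y$. Faà di Bruno's formula and Theorem 2.2(iv) now give (ii). □

## 4. The least error under prescribed derivative bounds

Let $a_1\ge a_2\ge\dots\ge0$ with $a_1>0$. Let $\mathcal F_m(a)$ be the set of $F\in C^\infty(\mathbb R^m)$ such that
$$|\nabla F|\le1,\qquad\|D^{k+1}F\|\le a_k^{-k}\quad(k\ge1),$$
where $a_k=0$ means that the corresponding constraint is absent. Define
$$E_m(a)=\inf\big\{\sup(F-f_m):\ F\in\mathcal F_m(a),\ F\ge f_m\big\}.$$
Since constants can be added to $F$, the best two-sided error is $E_m(a)/2$. The gradient bound holds automatically for convex $F$ at finite distance from $f_m$. We write
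$$n=\lceil\log m\rceil,\qquad S_k=a_1+\dots+a_k.$$

**Theorem 4.1.** *Let $m\ge2$ and $0<\gamma<1/2$. There is $c_\gamma>0$, depending only on $\gamma$, such that:*

(i) $E_m(a)\ge S_n/1100$;

(ii) $E_m(a)\ge c_\gamma\sqrt{nk}\,a_k$ *whenever* $n<k\le m^\gamma$;

(iii) $E_m(a)\le\pi S_n+\sqrt2\,\sup_{k>n}\sqrt{nk}\,a_k$, *even if the infimum is restricted to convex, non-decreasing, symmetric functions.*

*In particular, (4) holds with constants depending only on $\gamma$ if $a_k=0$ for all $k>m^\gamma$. If $\sqrt k\,a_k$ is non-increasing, then*
$$S_n/1100\le E_m(a)\le5S_n.\tag{12}$$

The proof needs three lemmas. The first produces a line along which a symmetric approximation is almost stationary at many prescribed points. Symmetrisation and tied coordinates are also used in [14], to bound first-order smoothness. Here we tie coordinates at many levels at once.

**Lemma 4.2.** *Let $F\in C^1(\mathbb R^m)$ be symmetric, with $|\nabla F|\le K$ and $0\le F-f_m\le E$. Let $\Sigma\subset(-\infty,0]$ be finite, and let $N$ be a positive integer with $N|\Sigma|\le m-1$. Then there is $y\in\mathbb R^{m-1}$ such that $u(s)=\partial_1F(s,y)$ satisfies*
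$$|u|\le\frac K{\sqrt N}\ \text{ on }\Sigma,\qquad E\ge T-\int_0^T|u(s)|\,ds\ \text{ for all }T\ge0.\tag{13}$$

**Proof.** Let $y$ contain $N$ copies of each point of $\Sigma$, and let its remaining coordinates be zero. If $s\in\Sigma$, symmetry shows that at least $N$ coordinates of $\nabla F(s,y)$ equal $u(s)$. This gives the first bound. The second follows from $F(T,y)\ge T$ and $F(0,y)\le E$. □

The other two lemmas are proved in the Appendix.

**Lemma 4.3.** *Let $q\ge1$ be an integer and $0\le\tau\le q$. There are real numbers $\ell_0,\dots,\ell_{q-1}$ with $\sum\ell_j=1$ and $\sum|\ell_j|\le8^{q-1}$ such that, for all $t>0$ and $\phi\in C^q(\mathbb R)$,*
$$\Big|\phi(\tau t)-\sum_{j=0}^{q-1}\ell_j\phi(-jt)\Big|\le\frac14(4t)^q\sup|\phi^{(q)}|.\tag{14}$$

**Lemma 4.4.** *If $i_1,\dots,i_d$ are distinct, $N=qd$ and $F\in C^N(\mathbb R^m)$, then*
$$|\partial_{i_1}^q\cdots\partial_{i_d}^qF|\le(4/\sqrt d)^N\|D^NF\|.$$

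**Proof of Theorem 4.1.** For the lower bounds, let $F\in\mathcal F_m(a)$ satisfy $0\le F-f_m\le E$. Averaging over permutations, we may assume that $F$ is symmetric. With $h=a_1/2$ we have
$$h-2E\le F(he_1)+F(-he_1)-2F(0)\le h^2/a_1,$$
so
$$E\ge a_1/8.\tag{15}$$

(i) If $\log m<15$, then $S_n\le15a_1$ and (15) suffices. Otherwise let $q$ be the largest power of $2$ (possibly $1$) with $15q\le\log m$. Then $n\le30q$. Put
$$\delta=8^{-2q},\qquad\Sigma=\{-j\delta a_1:\ j=0,1,\dots,q/\delta\},\qquad N=4\delta^{-2}.$$
We have $N|\Sigma|\le8q\delta^{-3}\le8^{7q}<m$, so Lemma 4.2 applies. Its function $u$ satisfies $|u|\le\delta/2$ on $\Sigma$ and $|u^{(k)}|\le a_k^{-k}$ on $\mathbb R$. The case $k=1$ gives
$$|u|\le8^{-2q}\quad\text{on }[-qa_1,0].$$

We now propagate this smallness to the right, in the spirit of Bang's real-variable approach to quasianalyticity [2]. Suppose that $k\le q$, $T\ge0$, and $|u|\le8^{-2k}$ on $[-qa_1,T]$. We claim that
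$$|u|\le8^{-k}\quad\text{on }[-qa_1,\ T+ka_k/32].\tag{16}$$
This is clear if $a_k=0$. Otherwise apply Lemma 4.3, of order $k$, to $u(T+\cdot)$ with $t=a_k/32$. All the nodes $T-jt$ lie in $[-qa_1,T]$. For $0\le\tau\le k$ we get
$$|u(T+\tau t)|\le8^{k-1}8^{-2k}+\tfrac148^{-k}\le8^{-k},$$
which proves (16).

Apply (16) successively with $k=q,q/2,\dots,1$. We obtain $|u|\le1/8$ on $[0,T^*]$, where
$$T^*=\frac1{32}\sum_{1\le 2^i\le q}2^ia_{2^i}\ge\frac{S_q}{32}\ge\frac{S_n}{960}.$$
Both inequalities use the monotonicity of $a$. By (13), $E\ge7T^*/8\ge S_n/1100$.

(ii) We adapt the argument by which Nisan and Szegedy [12] bound the approximate degree of the OR function. As in dual block composition (see [4]), the two values of a bit are replaced by the two parts of a signed measure.

We may assume $a_k>0$. Put $\varepsilon=1/2-\gamma$. If $m^\varepsilon\le10$, then $n$ and $k$ are bounded in terms of $\gamma$, and (15) suffices. Assume $m^\varepsilon>10$ and set
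$$B=8^{1/\varepsilon},\quad q=\Big\lceil\frac{\varepsilon\log m}{\log8}\Big\rceil,\quad d=\Big\lfloor\frac kq\Big\rfloor,\quad N=qd,\quad t=\frac{a_k\sqrt d}{2560B^2},\quad L=qt.$$
Then
$$8^{q-1}\le m^\varepsilon,\qquad m\le B^q,\qquad\max\{2,\varepsilon n/5\}\le q\le n,\qquad\max\{2,k/2\}\le N\le k.$$
As $L=a_k\sqrt{qN}/(2560B^2)$, it is enough to prove $E>L/10$. Suppose that $E\le L/10$.

Take the weights of Lemma 4.3 with $\tau=q$, and consider the signed measure
$$\nu=\delta_L-\sum_{j=0}^{q-1}\ell_j\delta_{-jt},$$
where $\delta_s$ is the unit mass at $s$. It has total mass zero. Its Jordan decomposition is $\nu=W(\mu_1-\mu_0)$, where $\mu_0,\mu_1$ are probability measures on $[-L,L]$ and $1\le W\le m^\varepsilon$. The measure $\mu_0$ is carried by $[-L,0]$, and $\mu_1(\{L\})=1/W$. Define the polynomial
$$P(s)=\int F\,d\mu_s^{\otimes m},\qquad\mu_s=(1-s)\mu_0+s\mu_1,\qquad0\le s\le1.$$
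We have $|P|\le1.1L$ and $P(0)\le0.1L$. At $s_0=2W/m\le1$, the probability that no coordinate equals $L$ is $(1-2/m)^m\le e^{-2}$. Hence
$$P(s_0)\ge(1-2e^{-2})L>0.7L.$$

Next we show that $P$ is close to a polynomial of degree less than $d$. The quantity $P^{(d)}(s)/d!$ is a sum of $\binom md$ integrals of $F$. In each of them $d$ coordinates carry the measure $\nu/W$ and the others carry $\mu_s$. Apply (14) in each of these $d$ coordinates, and then Lemma 4.4. Since $\|D^NF\|\le a_k^{1-N}$ and $m^d\le B^N$, we get, for $0\le s\le1$,
$$\frac{|P^{(d)}(s)|}{d!}\le m^d(4t)^N\Big(\frac4{\sqrt d}\Big)^Na_k^{1-N}\le\frac{a_k}{(160B)^N}\le\frac{a_k}{25600B^2}\le\frac L{10}.$$
Let $R$ be the Taylor polynomial of $P$ at $0$ of order $d-1$. Then $|P-R|\le0.1L$ on $[0,1]$ and $R(0)=P(0)$. Consequently $|R|\le1.2L$ there, and $R(s_0)-R(0)\ge0.5L$.

Markov's inequality [6] gives $\max_{[0,1]}|R'|\le2d^2\max_{[0,1]}|R|$. Thus $0.5\le2.4\,d^2s_0$, that is,
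$$m\le9.6\,d^2W\le9.6\,m^{2\gamma+\varepsilon}=9.6\,m^{1-\varepsilon}.$$
This contradicts $m^\varepsilon>10$.

(iii) We may assume that the supremum is finite. Choose $\sigma>\sup_{k>n}\sqrt k\,a_k$ and put
$$F(x)=\mathbb Ef_m\Big(x+\pi\sum_{j\le n}a_j\eta^{(j)}+\sigma Z\Big),$$
with all the random vectors independent. This function is smooth, convex, non-decreasing, symmetric and $1$-Lipschitz.

Let $a_k>0$. If $k\le n$, Lemma 2.1 gives $\|D^{k+1}F\|\le(a_1\cdots a_k)^{-1}\le a_k^{-k}$. If $k>n$, write $\sigma Z$ as a sum of $k-n$ independent Gaussian vectors of scale $\sigma/\sqrt{k-n}\ge a_k$. The same lemma again gives $\|D^{k+1}F\|\le a_k^{-k}$. So $F\in\mathcal F_m(a)$.

Jensen's inequality and the standard bound $\mathbb Ef_m(Z)\le\sqrt{2\log m}$ give
$$0\le F-f_m\le\pi S_n+\sigma\sqrt{2n},$$
which proves (iii). Finally, if $\sqrt k\,a_k$ is non-increasing, then $\sqrt{nk}\,a_k\le na_n\le S_n$ for $k>n$, and (12) follows. □

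For the Gevrey scale $a_k=k^{-s}$ and $m\ge3$, (12) gives, with constants depending on $s$,
$$E_m(a)\asymp\begin{cases}1,&s>1,\\ \log\log m,&s=1,\\ (\log m)^{1-s},&1/2\le s<1.\end{cases}$$
The next corollary shows that Theorem 2.2 reaches every class in which a dimension-free error is possible.

**Corollary 4.5.** *Let $a$ be positive and non-increasing, and let $S=\sum_{k\ge1}a_k\in(0,\infty]$. Then*
$$S/1100\le\sup_{m\ge2}E_m(a)\le\pi S.$$
*If $S<\infty$, then for every $0<\theta<1$ and every $m$ the class $\mathcal F_m(a)$ contains a tight convex approximation of the form (8) with error at most $\pi S/\theta$.*

**Proof.** Let $m\to\infty$ in Theorem 4.1(i) for the lower bound. If $S<\infty$, take $c_k=a_k/S$ and $\lambda=\theta/(4\pi S)$ in Theorem 2.2. Then $M_k=(a_1\cdots a_k)^{-1}\le a_k^{-k}$, and the error is at most $1/(4\lambda)=\pi S/\theta$. Let $\theta\to1$. □

When only one higher derivative is constrained, the answer changes form at order $\log m$.

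**Corollary 4.6.** *Let $0<\gamma<1/2$, $1\le k\le m^\gamma$ and $M>0$. Let $E$ be the infimum of $\sup(F-f_m)$ over smooth $F\ge f_m$ with $|\nabla F|\le1$ and $\|D^{k+1}F\|\le M$. There is $c'_\gamma>0$, depending only on $\gamma$, such that*
$$c'_\gamma\sqrt{k\min\{k,n\}}\le M^{1/k}E\le5\sqrt{k\min\{k,n\}}.$$

**Proof.** For the upper bound, use Theorem 4.1(iii) with $a_j=M^{-1/k}$ for $j\le k$ and $a_j=0$ otherwise.

For the lower bound we use Kolmogorov's inequality on the line [6]:
$$\|u^{(j)}\|_\infty\le\tfrac\pi2\|u\|_\infty^{1-j/k}\|u^{(k)}\|_\infty^{j/k},\qquad1\le j\le k.$$
Applied to $u(s)=\partial_hF(x+sh)$, it gives $\|D^{j+1}F\|\le\frac\pi2M^{j/k}$. Hence $F\in\mathcal F_m(a)$ with $a_j=\frac2\pi M^{-1/k}$ for $j\le k$ and $a_j=0$ otherwise. Apply Theorem 4.1(i) if $k\le n$, and (ii) if $k>n$. □

**Remark 4.7.** The restriction $\gamma<1/2$ comes from Markov's inequality. Theorem 4.1 leaves the order of $E_m(a)$ open when the right side of (4) is dominated by indices $k\ge m^{1/2-o(1)}$.

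## 5. Analytic approximations and comparison with log-sum-exp

An analytic function cannot be a tight approximation of $f_m$, but its error can grow very slowly with $m$. For $r>0$ let
$$\mathcal T_r=\{x+iy:\ x,y\in\mathbb R^m,\ |y|<r\}.$$
For $K>1$, let $A_m(r,K)$ be the infimum of $\sup_{\mathbb R^m}(F-f_m)$ over all real functions $F\ge f_m$ that extend holomorphically to $\mathcal T_r$ with $|\nabla F|\le K$ there.

**Theorem 5.1.** *For every $K>1$ there is a constant $C_K$ such that, for all $m\ge3$ and $r>0$,*
$$\frac{2r}\pi\Big(\log\log m-\log16-\frac Ke\Big)\le A_m(r,K)\le\frac{2r}\pi\big(\log\log m+C_K\big).$$
*The upper bound is achieved by a convex, non-decreasing, symmetric function.*

**Proof.** The rescaling $F\mapsto cF(\cdot/c)$ reduces the problem to $r=\pi/2$.

*Upper bound.* Choose $\sigma\ge2$ with $\exp(3\pi^2/(8\sigma^2))\le K$. Let $\varphi$ be the centred normal density of variance $\sigma^2$, and put
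$$b=\sigma^{-2}e^{-\sigma^2/2},\qquad\rho(s)=\Lambda^{-1}\varphi(s)\exp(-be^s),$$
where $\Lambda$ makes $\rho$ a probability density. Since $\int be^s\varphi(s)\,ds=\sigma^{-2}$, we have $\Lambda\ge1-\sigma^{-2}\ge1/2$. For $|t|<\pi/2$,
$$|\rho(s+it)|=\Lambda^{-1}e^{t^2/(2\sigma^2)}\varphi(s)\exp(-be^s\cos t).\tag{17}$$
For such $t$ and $z\ge0$ we have $e^{-z\cos t}\le e^{-z}+zt^2/2$. Therefore
$$\int|\rho(s+it)|\,ds\le e^{t^2/(2\sigma^2)}\Big(1+\frac{t^2}{\sigma^2}\Big)\le e^{3t^2/(2\sigma^2)}.\tag{18}$$

Let $X$ have independent coordinates with density $\rho$, and define
$$F(z)=\int_{\mathbb R^m}f_m(y)\prod_j\rho(y_j-z_j)\,dy-\mathbb EX_1.$$
By (17) the integrand has locally uniform Gaussian decay, so $F$ is holomorphic in $\mathcal T_{\pi/2}$. The identity
$$\nabla F(z)=\int\nabla f_m(y)\prod_j\rho(y_j-z_j)\,dy$$
holds for real $z$, and hence throughout the tube. By (18),
$$|\nabla F(z)|\le\exp\big(3|\operatorname{Im}z|^2/(2\sigma^2)\big)\le K.$$

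For real $x$ we have $F(x)=\mathbb Ef_m(x+X)-\mathbb EX_1$. So $F$ is convex, non-decreasing and symmetric, and
$$0\le F-f_m\le\mathbb Ef_m(X)-\mathbb EX_1.$$
The function $\Psi(s)=\exp(be^s)$ is convex and increasing, and $\mathbb E\Psi(X_1)=1/\Lambda\le2$. Jensen's inequality gives $\Psi(\mathbb Ef_m(X))\le2m$, that is,
$$\mathbb Ef_m(X)\le\log\log(2m)-\log b.$$
Since $b$ and $\mathbb EX_1$ depend only on $K$, the upper bound follows.

*Lower bound.* Put $T=\log\log m-\log16$. We may assume $T>0$, that is, $m>e^{16}$. Let $F$ be admissible with error $E$. After averaging, $F$ is symmetric.

Let $J=\lfloor(m-1)^{1/3}\rfloor$, so that $J\ge m^{1/3}-1\ge2m^{1/4}$. Apply Lemma 4.2 with $\Sigma=\{-j/J:0\le j<J\}$ and $N=J^2$. The resulting function $u$ is holomorphic and bounded by $K$ in the strip $|\operatorname{Im}s|<\pi/2$. Cauchy's estimate gives $|u'|\le K$ on $\mathbb R$, so
$$|u|\le2K/J\le Km^{-1/4}\quad\text{on }[-1,0].\tag{19}$$

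We now use a two-constants argument. On the half-plane $\operatorname{Re}z\ge0$ consider the Green potential
$$V(z)=\int_{1/2}^1\log\Big|\frac{z+\tau}{z-\tau}\Big|\,d\tau.$$
It is continuous, harmonic off $[1/2,1]$, and zero on the imaginary axis and at infinity. Using $|z+\tau|\le|z-\tau|+2$ and $\log(1+s)\le\sqrt s$, we find
$$V(z)\le\sqrt2\int_{1/2}^1|\operatorname{Re}z-\tau|^{-1/2}d\tau\le2\sqrt2<3.$$
For real $z>1$ the integrand defining $V$ is at least $2\tau/z$, so $V(z)\ge3/(4z)$.

The function
$$z\mapsto\log\frac{|u(\log z)|}K+\frac{\log m}{12}V(z)$$
is subharmonic in the open half-plane with $[1/2,1]$ removed. By (19) its upper limit is at most $0$ at every boundary point, including infinity. By the maximum principle it is non-positive. Taking $z=e^s$ gives
$$|u(s)|\le K\exp\Big(-\frac{\log m}{16}e^{-s}\Big)=K\exp(-e^{T-s}),\qquad s>0.$$
Finally, (13) and $e^t\ge1+t$ yield
$$E\ge T-K\int_0^\infty\exp(-e^t)\,dt\ge T-\frac Ke.\qquad\square$$

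**Remark 5.2.** The sum $\sum_je^{\mu z_j}$ vanishes at $z=\mu^{-1}(\log(m-1)+i\pi)e_1$. So $H_\mu$ extends holomorphically to $\mathcal T_r$ only if $\mu\le\pi/r$, and its error is then at least $\frac r\pi\log m$. In the Euclidean setting, log-sum-exp is therefore far from optimal even among analytic approximations. For tight approximations, Theorem 2.2(ii) and [15, Theorem 4.1] give the pointwise comparison $f_m\le U<H_{4\lambda}$.

## Appendix

**Proof of Lemma 4.3.** Let $\ell_j$ be the value at $\tau$ of the $j$-th Lagrange basis polynomial for the nodes $0,-1,\dots,-(q-1)$. Then $\sum\ell_j=1$, and
$$|\ell_j|=\frac{\prod_{i\ne j}(\tau+i)}{j!\,(q-1-j)!}\le\frac{(2q-1)!}{q!\,j!\,(q-1-j)!}.$$
Since $\binom{2q-1}{q}\le4^{q-1}$, summation gives $\sum|\ell_j|\le\binom{2q-1}{q}2^{q-1}\le8^{q-1}$. By the interpolation remainder formula, the left side of (14) is at most
$$\frac{t^q}{q!}\prod_{i=0}^{q-1}(\tau+i)\,\sup|\phi^{(q)}|\le\binom{2q-1}{q}t^q\sup|\phi^{(q)}|\le\frac14(4t)^q\sup|\phi^{(q)}|.\qquad\square$$

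**Proof of Lemma 4.4.** Relabel the indices as $1,\dots,d$ and fix $x$. Extend $H(h)=D^NF(x)[h,\dots,h]$ to $h\in\mathbb C^d$. By multilinearity,
$$|H(h)|\le\|D^NF\|\big(|\operatorname{Re}h|+|\operatorname{Im}h|\big)^N\le\|D^NF\|(\sqrt2|h|)^N.$$
The coefficient of $h_1^q\cdots h_d^q$ in $H$ is $N!\,(q!)^{-d}\,\partial_1^q\cdots\partial_d^qF(x)$. Cauchy's estimate on the torus $|h_1|=\dots=|h_d|=1$ bounds its modulus by $(2d)^{N/2}\|D^NF\|$. Since $(q!)^d/N!\le q^N(e/N)^N=(e/d)^N$ and $e\sqrt2<4$, the result follows. □
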